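\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\hH}{\hat{\mathcal{H}}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hd}{{\hat d}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Analysis of Nonparametric Finite Time\\ LTI System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

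\begin{document}
\maketitle

\begin{abstract}
Sarkar, Rakhlin and Dahleh showed that a stable linear time invariant system of unknown order can be identified from one noisy trajectory by least squares, a data-driven choice of Hankel size, and a singular value decomposition. We give a short proof of their main guarantees, for the same algorithm and the same subgaussian inputs and noise. One covariance estimate controls both sides of the normal equations, with no martingales or chaining. One bilinear identity controls the balanced factors, with no theorem of Wedin type. Both bounds improve: the error for a fixed Hankel size is smaller, and one of the three terms in the parameter bound suffices. Where the printed statements differ from the versions argued in the original appendices, we prove the latter and show by examples that the former fail.
\end{abstract}

\section{Introduction}

Consider the linear time invariant (LTI) system
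\begin{equation}\label{eq:lti}
X_{t+1}=AX_t+BU_t+\eta_{t+1},\qquad Y_t=CX_t+w_t,
\end{equation}
with input $U_t\in\Rb^m$, output $Y_t\in\Rb^p$ and a hidden state of unknown dimension $n$. \citet{srd}, referred to below as SRD, identify it from a single trajectory in three steps. They regress $d$ future outputs on $d$ past inputs, select a size $\hd$ by comparing the regressions, and factor the selected matrix.

Their guarantee has two parts. The main estimation result (SRD, Theorem 5.2) says that the selected matrix is within a computable distance of the infinite Hankel matrix of the system. The main result on parameters (SRD, Theorem 5.3) turns this into an error bound for the balanced truncation of order $\hd$. The proof occupies five appendices. We prove both parts from three standard facts on subgaussian vectors and nets. The smallest example shows one place where work can be saved.

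\begin{example}
Let $m=p=n=1$, $A=0$ and $B=C=1$. The algorithm always takes $\hd\ge\log T$, so the selected matrix has one singular value near $1$ and $\hd-1$ singular values produced by noise. An argument that follows singular subspaces must sort these into clusters and pay for the gaps between clusters. The parameters, however, are needed only up to one orthogonal change of basis. If that change of basis is chosen at the start, gaps between retained singular values never appear.
\end{example}

\subsection{Related Work}

Finite sample analysis of the method of \citet{ho} from one trajectory was given for known order by \citet{oymak}. For unknown order, \citet{dm} study a penalized estimator, and \citet{zheng} threshold the estimator of SRD while quoting its error bound. We know of no second proof of the two theorems considered here.

The closest work on the regression step is that of \citet{dmr} and \citet{lee}. The former split the input covariance into a Toeplitz part and boundary terms. They bound the Toeplitz part through its symbol, following \citet{meckes}, with generic chaining. The latter treats vector Gaussian inputs with nets and the Hanson--Wright inequality. Both estimate the impulse response and treat the noise separately from the input covariance. We borrow the splitting and the nets, and apply them to the whole output at once. Circulant embedding is also standard \citep[e.g.][]{chen}, and related frequency domain bounds appear in \citet{sun} and \citet{lamperski}. Our decoupling step is the one used by \citet{rv}.

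The selection rule is an instance of the method of \citet{lepski}, applied to transfer functions by \citet{gold}. The first half of our analysis of it is the usual one. Comparing the horizons $T$ and $T/256$ is an idea of SRD.

For parameter recovery, \citet{oymak} and \citet{zheng} use the Procrustes bound of \citet{tu}. That bound is in Frobenius norm and needs a small perturbation, so it does not give the theorem of SRD. We take the symmetric dilation and the alignment of factors from it. \citet{arias} bound the Procrustes error for factors of positive semidefinite matrices. Testing on an extremal vector of a difference is a classical device for matrix square roots \citep[cf.][]{ando}. What we add is an area inequality that absorbs the discarded part of the spectrum.

\section{Mathematical Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|M\|_{L^\kappa}=(\Ex\|M\|^\kappa)^{1/\kappa}$. The symbol $\lesssim$ hides absolute constants, and $\wedge,\vee$ denote minimum and maximum. Matrices of different sizes are compared after padding with zeros. The shift $S$ deletes the first block of a sequence.

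\begin{definition}
Let $G_j=CA^{j-1}B$ for $j\ge1$, and $G_j=0$ otherwise. The \emph{system Hankel matrix} is $\Hc=[G_{i+j-1}]_{i,j\ge1}$. Its leading $d\times d$ block submatrix is $\Hc_d$. The \emph{tail} $\tau(d)$ is the norm of $\Hc$ with its first $d$ block columns deleted.
\end{definition}

SRD write $\Hc_{0,\infty,\infty}$ and $\Hc_{0,d,d}$ for these matrices. The tail is nonincreasing, and
\begin{equation}\label{eq:tail}
\|\Hc-\Hc_d\|\le\sqrt2\,\tau(d),\qquad \tau(d)\le\|\Hc-M\|\quad\text{for every $M$ with $d$ block columns.}
\end{equation}
For the first inequality, split $\Hc-\Hc_d$ after block column $d$. Each piece has norm at most $\tau(d)$, because deleting $d$ block rows or $d$ block columns of $\Hc$ gives the same matrix. For the second, restrict $\Hc-M$ to the later columns.

\begin{definition}\label{def:bal}
Let $\Hc=\Phi\Sigma\Psi^\top$ be a thin singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$, and put $\bar A=\Sigma^{-1/2}\Phi^\top S\Phi\Sigma^{1/2}$. Let $\Oc_k$ and $\Rc_k$ be the first $k$ columns of $\Phi\Sigma^{1/2}$ and $\Psi\Sigma^{1/2}$. The \emph{balanced truncation} of order $k$ consists of the first $p$ rows $C_k$ of $\Oc_k$, the leading $k\times k$ submatrix $A_k$ of $\bar A$, and the first $m$ columns $B_k$ of $\Rc_k^\top$. Beyond the rank, everything is padded with zeros.
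\end{definition}

The next fact is classical \citep[cf.][]{pernebo}.

\begin{prop}\label{prop:shift}
$S\Phi\Sigma^{1/2}=\Phi\Sigma^{1/2}\bar A$ and $\|\bar A\|\le1$.
\end{prop}
\begin{proof}
Multiplying $S\Hc=\Hc S^\top$ on the right by $\Psi\Sigma^{-1/2}$ gives
$S\Phi\Sigma^{1/2}=\Phi\Sigma^{1/2}(\Sigma^{1/2}\Psi^\top S^\top\Psi\Sigma^{-1/2})$.
Multiplying on the left by $\Sigma^{-1/2}\Phi^\top$ shows that the bracket is $\bar A$. The two formulas for $\bar A$ give $\bar A^\top\bar A=\Sigma^{-1/2}(\Psi^\top S\Psi)(\Phi^\top S\Phi)\Sigma^{1/2}$. This is similar to a contraction, so its eigenvalues are at most $1$.
\end{proof}

\begin{definition}
A random vector or sequence $\xi$ is \emph{$K$-subgaussian} if $\Ex e^{\langle a,\xi\rangle}\le e^{K^2|a|^2/2}$ for all finitely supported $a$. We omit $K$ when it is an absolute constant.
\end{definition}

This agrees with the moment definition of SRD up to an absolute factor. Coordinates need not be independent. A sequence of independent $K$-subgaussian vectors is $K$-subgaussian.

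\begin{prop}[Standard facts]\label{prop:facts}
Let $\kappa\ge1$.
\begin{enumerate}
\item[(F1)] If $\xi$ is $K$-subgaussian and $M$ is fixed, then $\|M\xi\|_{L^\kappa}\lesssim K(\|M\|_F+\sqrt\kappa\|M\|)$. In particular, $\|\xi\|_{L^\kappa}\lesssim K\sqrt{q+\kappa}$ for $\xi\in\Rb^q$.
\item[(F2)] If $(a_s,b_s)_{s\le N}$ are independent pairs of subgaussian scalars, then\\ $\|\sum_s(a_sb_s-\Ex a_sb_s)\|_{L^\kappa}\lesssim\sqrt{N\kappa}+\kappa$.
\item[(F3)] If a random matrix $M$ has $k\le\kappa$ columns, then $\|M\|_{L^\kappa}\le10\sup_{|b|=1}\|Mb\|_{L^\kappa}$.
\end{enumerate}
\end{prop}

Here (F1) is Theorem 2.1 of \citet{hkz} and (F2) is Bernstein's inequality \citep[Lemma 2.7.7 and Theorem 2.8.1]{hdp}, both with the tails integrated. For (F3), take a $1/2$-net of the sphere with at most $5^k$ points, and bound a maximum of $\kappa$-th powers by their sum.

\section{Contributions}

The main results are Theorems \ref{thm:select} and \ref{thm:param}, numbered as in SRD. Each step of their proof is shorter than the step it replaces.

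\begin{itemize}
\item \emph{Regression.} The matrix $\Hc_d$ is exactly the covariance of future outputs with past inputs, so the residual need not be expanded. Lemma \ref{lem:cov}, used twice, replaces the chaining proof of input isometry and the self-normalized martingale bounds on six cross terms. It gives
\[
\|\hH_d-\Hc_d\|\lesssim\beta R\sqrt{d\,(p+m+\log(d/\delta))/T},
\]
where $\beta$ and $R$ are the gain bounds of Assumption \ref{as:gain}. The corresponding bound of SRD has $pd^2$ in place of $pd$.

\item \emph{Selection.} Two uses of the triangle inequality show that the error is controlled at the oracle size, and that $\hd$ is at least a constant fraction of that size. The numerical constants $16$, $2$ and $256$ of SRD are kept.

\item \emph{Parameters.} Lemma \ref{lem:factor} compares the balanced factors directly, at any order and for a perturbation of any size. It replaces the variants of Wedin's theorem, the averaging of singular values within clusters, and the assembly of a rotation cluster by cluster.
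\end{itemize}

\section{Problem Formulation and Discussion}

\subsection{Data Generation}

We observe $(U_t,Y_t)_{t=1}^{2T}$ from \eqref{eq:lti}, started at rest ($X_0=0$, $U_0=0$). The spectral radius of $A$ is less than $1$. Throughout, $0<\delta<1$ and $T\ge256$, so that $T/256$ is also a horizon.

\begin{assumption}\label{as:noise}
The inputs are independent, subgaussian and isotropic. The pairs $(\eta_t,w_t)$ are subgaussian, independent over time, and independent of the inputs.
\end{assumption}

\begin{assumption}\label{as:gain}
There are known $\beta,R\ge1$ such that, on $\ell^2$, convolution with $(G_j)$ has norm at most $\beta$ and convolution with $(CA^j)_{j\ge0}$ has norm at most $\beta R$.
\end{assumption}

These cover Assumptions 1 and 2 of SRD. They imply $\|\Hc\|\le\beta$ and
\begin{equation}\label{eq:io}
Y_t=\sum_{s\ge1}G_{t-s}U_s+N_t,\qquad N_t=\sum_{s=1}^tCA^{t-s}\eta_s+w_t,
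\end{equation}
where the sequence $N$ is $O(\beta R)$-subgaussian and independent of the inputs. We set $Y_t=N_t=0$ for $t\le0$. Table \ref{tab} lists the quantities of SRD that we use.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Error scale & $\alpha(d)=\alpha_T(d)=\sqrt{d\,(pd+m+\log(T/\delta))/T}$\\ \hline
Candidate sizes & $\Dc(T)=\{d\ge1: d\le T/(c_{\Dc}\,m^2\log^3(Tm/\delta))\}$\\ \hline
Oracle size & $d_*(T)=\min\{d\ge1:\|\Hc-\Hc_d\|\le16\beta R\,\alpha_T(d)\}$\\ \hline
\end{tabular}
\caption{Notation. As in SRD, $c_{\Dc}$ is a sufficiently large absolute constant.}\label{tab}
\end{table}

\subsection{The Statements to be Proved}

Three points in the printed statements of SRD need care. Appendix \ref{app:ex} shows that the literal reading is false in each case.

\begin{remark}[Horizon]\label{rem:T}
SRD assume $T\ge T_*(\delta)$, where $T_*(\delta)$ is printed as the first $T$ satisfying
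\begin{equation}\label{eq:horizon}
d_*(T)\in\Dc(T),\qquad d_*(T)\le2\,d_*(T/256).
\end{equation}
Their proof uses \eqref{eq:horizon} at the given $T$, treating $T_*(\delta)$ as a time after which it always holds (SRD, Section 13). We assume only \eqref{eq:horizon} at the given $T$.
\end{remark}

\begin{remark}[Parameters]\label{rem:Q}
SRD deduce their Theorem 5.3 from their Proposition 14.2. That proposition includes an orthogonal change of basis, which acts on whole clusters of singular values, and a factor $\hs_\hd^{-1/2}$ in the bound for $A$. The printed theorem omits both. We include both.
\end{remark}

\begin{remark}[Fixed size]\label{rem:sigma}
The auxiliary Theorem 5.1 of SRD has a system-dependent constant $\sigma$. Their main results use it only with $\sigma$ replaced by $\beta R\sqrt d$. This is the form that we recover and sharpen, up to an absolute constant.
\end{remark}

\section{Algorithmic Details}

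We recall each step of the algorithm of SRD and then analyze it. Two lemmas are proved in Appendices \ref{app:cov} and \ref{app:factor}. All other proofs are given here in full.

\subsection{Hankel Submatrix Estimation}

Stack the data into columns $Y_l^+=(Y_{l+d+1};\dots;Y_{l+2d})$ and $U_l^-=(U_{l+d};\dots;U_{l+1})$, and let
\[
\hH_d\in\arg\min_M\sum_{l=0}^{T-1}|Y_l^+-MU_l^-|^2 .
\]
Both sides of the normal equations are sample covariances between the input and a noisy filtered copy of it. The following lemma treats any such covariance.

\begin{lem}\label{lem:cov}
Let $Z_t=\sum_{s\ge1}L_{t-s}U_s+N'_t\in\Rb^q$ for $t\in\mathbb Z$. Suppose that $L_j=0$ for $j<-d$, that convolution with $L$ has norm at most $1$, and that the sequence $N'$ is subgaussian and independent of the inputs. Put
\[
\bZ=[Z_{l+i}]_{1\le i\le d,\,0\le l<T},\qquad \bU=[U_{l+i}]_{1\le i\le d,\,0\le l<T},\qquad \Delta=\tfrac1T(\bZ\bU^\top-\Ex\bZ\bU^\top).
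\]
If $r\ge1+\log d$ and $\theta:=\sqrt{d(m+r)/T}\le1$, then for fixed unit vectors $u,v$,
\[
\|\Delta\|_{L^r}\lesssim\sqrt{\frac{d(q+m+r)}T},\qquad
\|v^\top\Delta u\|_{L^r}\lesssim\sqrt{\frac{dr}T}+\theta\sqrt{\frac{d(q+r)}T}.
\]
\end{lem}

\begin{thm}\label{thm:fixed}
There are absolute constants $c_0\ge4$ and $c_1\ge1$ with the following property. Let $r\ge1+\log d$ and $T\ge c_0d(m+r)$, and fix unit vectors $u,v$. With probability at least $1-4e^{-r}$, the error $\Ec_d=\hH_d-\Hc_d$ satisfies
\begin{align}
\|\Ec_d\|&\le c_1\beta R\sqrt{d(p+m+r)/T},\label{eq:op}\\
|v^\top\Ec_du|&\le c_1\beta R\Big(\sqrt{dr/T}+\theta\sqrt{d(p+m+r)/T}\Big).\label{eq:dir}
\end{align}
\end{thm}

\begin{proof}
By \eqref{eq:io}, $\Ex Y_tU_s^\top=G_{t-s}$. Hence the matrices
\[
\Delta_Y=\frac1T\sum_lY_l^+U_l^{-\top}-\Hc_d,\qquad \Delta_U=\frac1T\sum_lU_l^-U_l^{-\top}-I
\]
have mean zero. The normal equations read $\hH_d(I+\Delta_U)=\Hc_d+\Delta_Y$, that is,
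\begin{equation}\label{eq:normal}
\Ec_d=\Delta_Y-\Hc_d\Delta_U-\Ec_d\Delta_U.
\end{equation}
Up to the order of the blocks, Lemma \ref{lem:cov} covers $\Delta_U$ with $Z_t=U_t$, and $\Delta_Y/(\beta R)$ with $Z_t=Y_{t+d}/(\beta R)$. By Markov's inequality, outside an event of probability $4e^{-r}$, each of
\[
\|\Delta_Y\|,\qquad\|\Delta_U\|,\qquad|v^\top\Delta_Yu|,\qquad|(\Hc_d^\top v)^\top\Delta_Uu|
\]
is at most $e$ times its $L^r$ norm. Then $\|\Delta_U\|\lesssim\theta$, so $\|\Delta_U\|\le1/2$ if $c_0$ is large. Now \eqref{eq:normal} gives $\|\Ec_d\|\le2\|\Delta_Y\|+2\beta\|\Delta_U\|$, which yields \eqref{eq:op}. For \eqref{eq:dir}, evaluate \eqref{eq:normal} between $v$ and $u$, use $|\Hc_d^\top v|\le\beta$, and bound the last term by $\|\Ec_d\|\|\Delta_U\|$.
\end{proof}

The purpose of \eqref{eq:dir} is to let us keep the threshold $16$ below without computing $c_1$.

\subsection{Model Selection}

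Write $\lambda(d)=\beta R\,\alpha(d)$. Algorithm 2 of SRD takes $d_0$ to be the least $l\ge1$ such that
\begin{equation}\label{eq:test}
\|\hH_l-\hH_h\|\le16\big(\lambda(h)+2\lambda(l)\big)\quad\text{for all }h\in\Dc(T),\ h\ge l,
\end{equation}
and returns $\hd=d_0\vee\lceil\log(T/\delta)\rceil$.

\begin{thm}\label{thm:select}
There is an absolute constant $c_2$ such that, if $T$ satisfies \eqref{eq:horizon}, then with probability at least $1-\delta$,
\[
\|\hH_\hd-\Hc\|\le\epsilon_0:=c_2\,\beta R\sqrt{\frac{m\hd+p\hd^{\,2}+\hd\log(T/\delta)}T}.
\]
\end{thm}

\begin{proof}
Put $r=\log(T/\delta)$, $d_*=d_*(T)$ and $\lambda_*=\lambda(d_*)$. We use that $\sqrt t\,\lambda(d)\le\lambda(td)\le t\lambda(d)$ for real $t\ge1$ and $d>0$.

The largest element of $\Dc(T)$ passes \eqref{eq:test}, so $\hd\in\Dc(T)\cup\{\lceil r\rceil\}$. Since $1\in\Dc(T)$, every $d$ in this set has $\theta^2\le4/c_{\Dc}$. Take $c_{\Dc}\ge4(c_0\vee c_1^2)$. Then Theorem \ref{thm:fixed} applies to all these sizes, with $c_1\theta\le1$. There are at most $T/4$ of them, so its conclusions hold for all of them with probability at least $1-\delta$. At $d=d_*$ we use the deterministic vectors $u,v$ chosen in Step 2. We work on this event, where $\|\Ec_d\|\le c_1\lambda(d)$.

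\emph{Step 1: the error is $\lesssim\lambda(\hd)+\lambda_*$.} If $d_0\ge d_*$, then $\tau(\hd)\le\tau(d_*)\le16\lambda_*$. Otherwise \eqref{eq:tail} and \eqref{eq:test} give
\[
\tau(\hd)\le\|\Hc-\hH_{d_0}\|\le\|\Hc-\Hc_{d_*}\|+\|\Ec_{d_*}\|+\|\hH_{d_*}-\hH_{d_0}\|\le(64+c_1)\lambda_*.
\]
In both cases,
\begin{equation}\label{eq:oracle}
\|\hH_\hd-\Hc\|\le\|\Ec_\hd\|+\sqrt2\,\tau(\hd)\lesssim\lambda(\hd)+\lambda_*.
\end{equation}

\emph{Step 2: $d_*\le c_3\hd$, where $c_3=42\vee c_1^2$.} Since $\hd\ge r$, we may assume $d_*>c_3r$. Let $g=\lceil d_*/2\rceil-1$. Then $g\ge d_*/3+6$, and $6>\log256$, so
\[
\alpha_{T/256}(g)\ge16\,\alpha_T(d_*/3)\ge\tfrac{16}3\,\alpha_T(d_*).
\]
By \eqref{eq:horizon}, $g<d_*(T/256)$. Therefore $\|\Hc-\Hc_g\|>\frac{256}3\lambda_*$, and \eqref{eq:tail} gives $\tau(g)>60\lambda_*$. Since $\|\Hc-\Hc_{d_*}\|\le16\lambda_*$, there are deterministic unit vectors $u,v$, with $u$ vanishing on its first $g$ blocks, such that $v^\top\Hc_{d_*}u>44\lambda_*$.

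Because $d_*>c_1^2r$ and $c_1\theta\le1$, \eqref{eq:dir} gives $|v^\top\Ec_{d_*}u|\le2\lambda_*$. For $l\le d_*/4$ we have $\hH_lu=0$ and $\lambda(l)\le\lambda_*/2$. Thus
\[
\|\hH_{d_*}-\hH_l\|\ge v^\top\hH_{d_*}u>42\lambda_*>16\big(\lambda_*+2\lambda(l)\big).
\]
Every such $l$ fails \eqref{eq:test}, so $\hd\ge d_0>d_*/4$.

Step 2 gives $\lambda_*\le c_3\lambda(\hd)$, and \eqref{eq:oracle} completes the proof.
\end{proof}

\begin{remark}[Growth of $\hd$]\label{rem:growth}
On the same event, $\hd\le l:=d_*\vee\lceil2c_1^2(m+r)\rceil$. Indeed, for $h\ge l$ in $\Dc(T)$, \eqref{eq:op} gives $\|\Ec_h\|\le\lambda(h)$, while $\|\Hc_h-\Hc_l\|\le\sqrt2\,\tau(l)\le23\lambda(l)$. So $l$ passes \eqref{eq:test}. The tail of a stable system decays geometrically, so $\hd=O(\log T)$ for a fixed system and fixed $\delta$.
\end{remark}

\subsection{Parameter Recovery}

Apply the formulas of Definition \ref{def:bal} to $\hH=\hH_\hd$, padded with zeros, and mark the results with hats. The output of Algorithm 3 of SRD is $(\hat C_\hd,\hat A_\hd,\hat B_\hd)$: because of the padding, the Gram matrix inverted there is $\hat\Sigma_\hd=\operatorname{diag}(\hs_1,\dots,\hs_\hd)$. As that algorithm does, we require $\hs_\hd>0$.

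The rest of the argument is deterministic and uses only $\|\hH-\Hc\|\le\epsilon_0$. For any $k$ with $\hs_k>0$, put
\[
\epsilon_k=4\min\Big\{\frac{\epsilon_0\,\hs_k}{\hs_k-\hs_{k+1}},\ \epsilon_0+\hs_{k+1}\Big\},\qquad
\chi_k=\sqrt{\epsilon_k}\wedge\frac{\epsilon_k}{\sqrt{\hs_k}},
\]
where division by zero gives $+\infty$.

\begin{lem}\label{lem:factor}
There is a $k\times k$ orthogonal matrix $Q$ such that $\|\hat\Oc_k-\Oc_kQ\|$ and $\|\hat\Rc_k-\Rc_kQ\|$ are both at most $\sqrt2\,\chi_k$.
\end{lem}

\begin{prop}\label{prop:param}
With the same $Q$,
\[
\max\Big\{\|\hat C_k-C_kQ\|,\ \|\hat B_k-Q^\top B_k\|,\ \|\hat\Sigma_k^{1/2}(\hat A_k-Q^\top A_kQ)\|\Big\}\le5\chi_k .
\]
\end{prop}

\begin{proof}
The first two bounds follow by taking submatrices. For the third, let $D=\hat\Oc_k-\Oc_kQ$ and $A'=Q^\top A_kQ$, and let $\Oc_>$ consist of the columns of $\Phi\Sigma^{1/2}$ after the $k$-th. Proposition \ref{prop:shift} gives $S\Oc_kQ=\Oc_kQA'+\Oc_>A''$ with $\|A'\|,\|A''\|\le1$. Writing $\hat\Oc_k=\hat\Phi_k\hat\Sigma_k^{1/2}$, we obtain
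\[
\hat\Sigma_k^{1/2}(\hat A_k-A')=\hat\Phi_k^\top(S\hat\Oc_k-\hat\Oc_kA')=\hat\Phi_k^\top(SD-DA'+\Oc_>A'').
\]
The first two terms contribute at most $2\|D\|$. Since $\Oc_k^\top\Oc_>=0$, we have $\hat\Phi_k^\top\Oc_>=\hat\Sigma_k^{-1/2}D^\top\Oc_>$. Weyl's inequality gives $\|\Oc_>\|=\sqrt{\sigma_{k+1}}\le\sqrt{\hs_k}+\sqrt{\epsilon_0}$. Using $\epsilon_0\le\epsilon_k/4$ and $\|D\|\le\sqrt{2\epsilon_k}$,
\[
\|\hat\Phi_k^\top\Oc_>\|\le\big(\sqrt{\hs_k}+\sqrt{\epsilon_0}\big)\Big(1\wedge\frac{\|D\|}{\sqrt{\hs_k}}\Big)\le\|D\|+\frac{\chi_k}{\sqrt2}.
\]
The total is at most $(3\sqrt2+1/\sqrt2)\chi_k\le5\chi_k$.
\end{proof}

We now express this in the notation of SRD. Let $\epsilon=5\epsilon_0$, which is their $\epsilon$ with the absolute constant $12c=5c_2$. Split the positive singular values of $\hH$ into clusters by cutting at every gap larger than $2\epsilon$. Let $\hs^i_{\max}$ and $\hs^i_{\min}$ be the ends of cluster $i$, and let $\zeta_i$ be its distance to the other clusters and to $0$. Put $\Gamma=(\sum_i\hs^i_{\max}/\zeta_i^2)^{1/2}$. The bound of SRD is
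\begin{equation}\label{eq:srd}
\bar\gamma\,\epsilon\,\Gamma+\bar\gamma\max_i\Big(\sqrt{\hs^i_{\max}}-\sqrt{\hs^i_{\min}}\Big)+\bar\gamma\Big(\sqrt\epsilon\wedge\frac\epsilon{\sqrt{\hs_\hd}}\Big),
\end{equation}
where $\bar\gamma=4\gamma\vee8$ and $\gamma\ge\|A\|$.

For $k\ge\hd$ and a $k\times k$ orthogonal $Q$, let $(C^Q,A^Q,B^Q)$ be the first $\hd$ states of $(C_kQ,Q^\top A_kQ,Q^\top B_k)$. Set
\[
\operatorname{err}(Q)=\max\Big\{\|\hat C_\hd-C^Q\|,\ \|\hat B_\hd-B^Q\|,\ \sqrt{\hs_\hd}\,\|\hat A_\hd-A^Q\|\Big\}.
\]

\begin{thm}\label{thm:param}
If $T$ satisfies \eqref{eq:horizon}, then with probability at least $1-\delta$ the following hold.
\begin{enumerate}
\item[(i)] Let $k$ be the last index of the cluster containing $\hs_\hd$. Some $k\times k$ orthogonal $Q$ satisfies $\operatorname{err}(Q)\le4\epsilon\Gamma$.
\item[(ii)] If $m\wedge p=1$ or $\hd\ge n$, some $\hd\times\hd$ orthogonal $Q$ satisfies $\operatorname{err}(Q)\le8\big(\sqrt\epsilon\wedge\epsilon/\sqrt{\hs_\hd}\big)$.
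\end{enumerate}
Thus the first term of \eqref{eq:srd} always suffices, and in case (ii) the third term alone suffices.
\end{thm}

\begin{proof}
Work on the event of Theorem \ref{thm:select}. Taking leading submatrices in Proposition \ref{prop:param} gives $\operatorname{err}(Q)\le5\chi_k$. If $k$ ends cluster $i$, then $\zeta_i\le\hs_k-\hs_{k+1}$, so
\[
\chi_k\le\frac{4\epsilon_0\sqrt{\hs_k}}{\hs_k-\hs_{k+1}}\le4\epsilon_0\Gamma .
\]
This proves (i). For (ii), take $k=\hd$. Either $\hH$ or $\Hc$ has rank at most $\hd$, so $\hs_{\hd+1}\le\epsilon_0$. Hence $\epsilon_k\le8\epsilon/5$, and the bound follows.
\end{proof}

\section{Discussion}

The probabilistic part of the proof sees the system only through \eqref{eq:io}: a bounded filter of the input, plus an independent subgaussian sequence. It therefore applies without change to coloured noise. The deterministic part shows that only the gap at the truncation point matters. For a fixed system, $\hd\ge n$ once $T$ is large, and Theorem \ref{thm:param}(ii) then removes the gap measure $\Gamma$ altogether. We have not computed the absolute constants, and we have not revisited the lower bounds of SRD.

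\appendix

\section{Sample Covariances: Proof of Lemma \ref{lem:cov}}\label{app:cov}

We first reduce a block Toeplitz matrix to weighted sums of its blocks. Below, $\omega$ ranges over $[-1,1]^{2d-1}$ and $a,b$ over unit vectors. For any sequence $(K_j)$ we write $K(\omega)=\sum_{|j|<d}\omega_jK_j$.

\begin{lem}\label{lem:toep}
Let $M=[K_{i-j}]_{i,j=1}^d$ have random blocks with $k$ columns each, and let $u,v$ be fixed unit vectors. Then
\begin{align}
\|M\|_{L^\kappa}&\lesssim\sup_{\omega,b}\|K(\omega)b\|_{L^\kappa}&&\text{if }\kappa\ge k+\log d,\label{eq:toep1}\\
\|v^\top Mu\|_{L^\kappa}&\lesssim\sup_{\omega,a,b}\|a^\top K(\omega)b\|_{L^\kappa}&&\text{if }\kappa\ge1.\label{eq:toep2}
\end{align}
\end{lem}

\begin{proof}
$M$ is a corner of a block circulant with $2d-1$ block rows. The discrete Fourier transform turns the circulant into a block diagonal matrix with blocks $M_h=\sum_je^{2\pi\mathrm i\,jh/(2d-1)}K_j$. The real and imaginary parts of $M_h$ have the form $K(\omega)$.

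Thus $\|M\|\le\max_h\|M_h\|$. In $L^\kappa$ the maximum costs a factor $(2d)^{1/\kappa}\le e$, and (F3) gives \eqref{eq:toep1}. Also $v^\top Mu=\sum_hv_h^*M_hu_h$, where the Fourier blocks $v_h,u_h$ are deterministic and $\sum_h|v_h||u_h|\le1$. The triangle inequality, applied to real and imaginary parts, gives \eqref{eq:toep2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Call $N',U_1,U_2,\dots$ the \emph{sources}. They are independent and $L$ is a contraction. So the sequence $Z$ is subgaussian, and remains so if some sources are set to zero. In either case,
\begin{equation}\label{eq:lin}
\textstyle\sum_ty_tZ_t\ \text{ is $O(|y|)$-subgaussian in $\Rb^q$ for fixed scalars $y_t$.}
\end{equation}

\emph{Step 1: the two ends.} Let $T'=T+d-1$. Let $U_s^\circ=U_s$ for $1\le s\le T'$, and $U_s^\circ=0$ otherwise. For $1\le i,j\le d$,
\[
\sum_{l=-d}^{T+d-1}Z_{l+i}U_{l+j}^{\circ\top}=K_{i-j},\qquad\text{where }K_j=\sum_{s=1}^{T'}Z_{s+j}U_s^\top .
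\]
Separating the first $d$ and the last $d$ values of $l$ gives
\[
\bZ\bU^\top=[K_{i-j}]-\bZ_-\bU_-^\top-\bZ_+\bU_+^\top .
\]
With their columns reversed, $\bZ_\pm$ and $\bU_\pm$ are $d\times d$ block Toeplitz matrices whose blocks are single columns. By \eqref{eq:toep1}, \eqref{eq:lin} and (F1), $\|\bZ_\pm\|_{L^{2r}}\lesssim\sqrt{d(q+r)}$. Likewise $\|\bU_\pm\|_{L^{2r}}\lesssim\sqrt{d(m+r)}$. By Cauchy--Schwarz, the two end products and their means contribute $O(\theta\sqrt{d(q+r)/T})$ to $\Delta$ in $L^r$. This fits within both claimed bounds.

\emph{Step 2: the Toeplitz part.} It suffices to prove
\begin{equation}\label{eq:key}
\|K(\omega)b-\Ex K(\omega)b\|_{L^\kappa}\lesssim\sqrt{dT(q+\kappa)}\qquad\text{for }1\le\kappa\le m+r.
\end{equation}
Indeed, the first bound of the lemma then follows from \eqref{eq:toep1} with $\kappa=m+r$. The second follows from \eqref{eq:toep2} with $\kappa=r$, by applying \eqref{eq:key} to the scalar sequence $a^\top Z_t$.

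Put $\xi_s=b^\top U_s$ for $1\le s\le T'$, and let $W=[\omega_{t-s}]_{t,s}$, with $\omega_j=0$ for $|j|\ge d$. Then
\[
K(\omega)b=\sum_t(W\xi)_tZ_t,\qquad\|W\|\le2d,\qquad\|W\|_F^2\le4dT.
\]
After expansion, each term pairs some $\xi_s$ with one source.

The terms that pair $\xi_s$ with $U_s$, minus their means, sum to $L(\omega)z$, where $z=\sum_s(U_s\xi_s-b)$. Since $\sum_j|L_ja|^2\le1$, Cauchy--Schwarz gives $\|L(\omega)\|\le\sqrt{2d}$. The row space of $L(\omega)$ has dimension $k\le q\wedge m$. Apply (F3) and (F2), at order $k+\kappa\le2T$, to the row vector of coordinates of $z$ in that space. This gives
\[
\|L(\omega)z\|_{L^\kappa}\lesssim\sqrt{dT(k+\kappa)}\le\sqrt{dT(q+\kappa)}.
\]

The sum $J$ of the other terms has mean zero. Colour each source red or blue by an independent fair coin. Let $\xi'$ be $\xi$ with the blue sources set to zero, and let $Z'$ be $Z$ with the red sources set to zero. In $\sum_t(W\xi')_tZ'_t$, each term of $J$ survives with probability $1/4$, and no other term survives. So $J$ is four times the average of this sum over colourings. For a fixed colouring, $\xi'$ and $Z'$ are independent. Condition on $\xi'$, use \eqref{eq:lin}, and apply (F1) twice:
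\[
\Big\|\sum_t(W\xi')_tZ'_t\Big\|_{L^\kappa}\lesssim\sqrt{q+\kappa}\,\|W\xi'\|_{L^\kappa}\lesssim\sqrt{q+\kappa}\,\big(\sqrt{dT}+d\sqrt\kappa\big).
\]
Since $d\kappa\le T$, averaging over colourings proves \eqref{eq:key}.
\end{proof}

\section{Perturbation of Balanced Factors: Proof of Lemma \ref{lem:factor}}\label{app:factor}

\begin{proof}
Define $F$ and the symmetric matrix $E$ by
\[
F=\frac1{\sqrt2}\begin{bmatrix}\Oc_k\\ \Rc_k\end{bmatrix},\qquad
\begin{bmatrix}0&\Hc\\ \Hc^\top&0\end{bmatrix}=FF^\top+E,
\]
and define $\hat F,\hat E$ from $\hH$ in the same way. The dilation has nonzero eigenvalues $\pm\sigma_i$, and $FF^\top$ is the part belonging to $\sigma_1,\dots,\sigma_k$. Hence
\[
EF=0,\qquad E\preceq\sigma_{k+1}I,\qquad F^\top F\succeq\sigma_kI,
\]
and likewise with hats. The two dilations differ by at most $\epsilon_0$ in norm.

By the polar decomposition, there is an orthogonal $Q$ that makes $(FQ)^\top\hat F$ symmetric positive semidefinite. Replace $F$ by $FQ$, which preserves the properties above. Put $D=F-\hat F$ and $P=F+\hat F$. Then $D^\top P$ is symmetric, and $FF^\top-\hat F\hat F^\top=\frac12(DP^\top+PD^\top)$.

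We must show that $s:=\|D\|\le\chi_k$, and may assume $s>0$. Choose a unit vector $w$ with $D^\top Dw=s^2w$, and set
\[
x=Fw,\qquad y=\hat Fw,\qquad t=|x+y|.
\]
Then $|x-y|=s$. Since $x^\top y\ge0$, we have $t\ge s$ and $t\ge|y|\ge\sqrt{\hs_k}$. It therefore suffices to prove $st\le\epsilon_k$.

Evaluate the difference of the dilations between $x-y=Dw$ and $x+y=Pw$. Since $Ex=0$ and $\hat Ey=0$,
\begin{equation}\label{eq:bilinear}
\epsilon_0\,st\ \ge\ \tfrac12s^2t^2+\tfrac12|D^\top Pw|^2-y^\top Ey-x^\top\hat Ex .
\end{equation}
The parallelogram spanned by $x$ and $y$ has diagonals of lengths $s$ and $t$. Its area therefore satisfies
\[
|x|\dist(y,\Rb x)=|y|\dist(x,\Rb y)\le st/2 .
\]
Using $Ex=0$ and $\hat Ey=0$ again, together with $\sigma_{k+1}\le|x|^2$, $\hs_k\le|y|^2$ and $\dist(x,\Rb y)\le s\le t$, we get
\begin{align*}
y^\top Ey&\le\sigma_{k+1}\dist(y,\Rb x)^2\le\tfrac14s^2t^2,\\
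x^\top\hat Ex&\le\hs_{k+1}\dist(x,\Rb y)^2\le\hs_{k+1}\min\Big\{\frac{s^2t^2}{4\hs_k},\ st\Big\}.
\end{align*}
Substituting in \eqref{eq:bilinear} and dividing by $st$ gives
\[
\epsilon_0\ge\frac{st}4-\hs_{k+1}\min\Big\{\frac{st}{4\hs_k},\ 1\Big\},
\]
which is $st\le\epsilon_k$.
\end{proof}

\section{Examples for Remarks \ref{rem:T}--\ref{rem:sigma}}\label{app:ex}

Nothing here is used in the proofs above. Inputs and noises are independent standard Gaussians, and $\delta<1/4$ is fixed. A \emph{delay} of length $N$ is the system with $Ae_{i+1}=e_i$, $Ae_1=0$, $B=e_N$ and $C=e_1^\top$.

\paragraph{Condition \eqref{eq:horizon} is needed at the given $T$.}
Fix $T_1\ge256$ with $1\in\Dc(T_1)$, and let $a=T_1^{-1/2}$. Take a delay of length $N$, and multiply $C$ by $a/\sqrt N$ and $B$ by $\sqrt N$. Then $\beta=R=1$ is allowed, and \eqref{eq:horizon} holds at $T_1$ with $d_*=1$, whatever $N$ is.

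Now let $T$ be large and $N>2T$. Every $\Hc_d$ with $d\in\Dc(T)$ vanishes, so the argument of Remark \ref{rem:growth} gives $\hd\lesssim\log(T/\delta)$ with probability at least $1-\delta$. Then $\alpha(\hd)\to0$, while the error is at least $\tau(\hd)=a$.

\paragraph{The factor $\sqrt{\hs_\hd}$ is needed.}
Let $N=\lceil\log^2T\rceil$ and $a=T^{-1/4}$. Modify the delay by setting $Ae_1=-ae_N$ and $C=ae_1^\top$. We may take $\beta=\gamma=1$ and $R=\sqrt N$. Here $A^N=-aI$, and both Gramians are multiples of $I$. So all $N$ Hankel singular values equal $a/(1-a^2)$, the matrix $A_N$ is orthogonally similar to $A$, and $\tau(N)=a^2/(1-a^2)$.

For $d<N$, a rank count gives $\|\Hc-\Hc_d\|\ge a$. Hence $d_*(T)=d_*(T/256)=N$ for large $T$, and \eqref{eq:horizon} holds. On the event of Theorem \ref{thm:select}, the same rank count and Remark \ref{rem:growth} give $\hd=N$.

There is one cluster, so \eqref{eq:srd} is $O(\epsilon/\sqrt a)=T^{-3/8+o(1)}$. But $\hat A_N$ is similar to the shift on $\Rb^N$, hence singular, whereas the least singular value of $A_N$ is $a$. Thus $\|\hat A_N-Q^\top A_NQ\|\ge T^{-1/4}$ for every orthogonal $Q$.

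\paragraph{The change of basis must act on whole clusters.}
Run two delays of length $N=\lceil\log^2T\rceil$ in parallel, with output gains $(1+t,1)$ or $(1,1+t)$ for a small $t>0$. Take $\beta=2$, $\gamma=1$ and $R=\sqrt N$. As above, $\hd=N$ with probability at least $1-\delta$. All $2N$ singular values then form one cluster near $1$, so \eqref{eq:srd} is $O(\epsilon)=o(1)$.

The matrix $C_NC_N^\top$ equals $(1+t)e_1e_1^\top$ for one system and $(1+t)e_2e_2^\top$ for the other. An $N\times N$ orthogonal change of basis does not alter it. For fixed $T$, the two laws of the data merge in total variation as $t\to0$. So $\hat C_N\hat C_N^\top$ cannot be near the correct matrix with probability at least $1-2\delta>1/2$ under both.

\paragraph{The constant $\sigma$ is too small.}
Theorem 5.1 of SRD asserts $T\|\Ec_d\|^2\le16\sigma^2(pd+m+\log(1/\delta))$. Take $n=p=1$, $A=0$, $B=e_1^\top$ and $C=1$, for which $\sigma\le1$. The first row of $\hH_d$ is an ordinary regression on $md$ covariates with independent Gaussian noise of variance $2$. Its squared error, multiplied by $T$, converges in law to twice a chi-squared variable with $md$ degrees of freedom. This contradicts the bound when $m=d$ is large.

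\end{document}
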